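# Random local access to bounded-degree $k$-SAT solutions of prescribed weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We give random local access to the uniform distribution over those satisfying assignments of a $k$-SAT formula in which exactly $m$ of the $n$ variables are true. The algorithm keeps no memory between queries and answers each one in expected polylogarithmic time. Its answers form a single assignment whose law is within $n^{-c}$ of the target in total variation, for any fixed $c$ and large $n$. It applies when $k$ and the maximum variable degree $d$ are fixed, $(1-\beta)n\le m\le\beta n$, and $(kd)^5\beta^k$ is below an absolute constant. For balanced assignments this means $d\lesssim 2^{k/5}/k$. On graphs of fixed maximum degree, we obtain the same guarantees for independent sets of any fixed positive density below the Davies–Perkins threshold, which is optimal unless $\mathsf{NP}=\mathsf{RP}$. We also obtain them for matchings whose size is a fixed fraction in $(0,1)$ of the maximum.

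A cardinality constraint couples all the variables, and a sublinear algorithm cannot count how many have been set to true. We show that this coupling can be simulated, with negligible error, by inspecting a constant expected number of other variables per step. We write each conditional probability as a quotient of two saddle-point integrals and sample one term of its power series. Revealing the variables in random order keeps the resulting recursion small.

## 1 Introduction

Drawing a uniformly random solution of a constraint satisfaction problem is a basic algorithmic task, and $k$-SAT is its standard test case. A *$(k,d)$-formula* is a CNF formula in which every clause has $k$ distinct variables and every variable lies in at most $d$ clauses. We fix $k$ and $d$ and let the number $n$ of variables grow.

Moitra [Moi19] gave the first polynomial-time sampler for $d$ exponential in $k$. After many improvements, including [FGYZ21, HWY22], Liu, Wang, Yin, Zhang and Zhou [LWYZZ26] reached $d\lesssim2^{k/2}/k$. The exponent $1/2$ is optimal unless $\mathsf{NP}=\mathsf{RP}$ [BGG+19].

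Often only a few coordinates of the sample are needed. *Random local access*, formalized by Biswas, Rubinfeld and Yodpinyanee [BRY20] following Goldreich, Goldwasser and Nussboim [GGN10], asks for an oracle with three properties:

- (a) its answers agree with one sample from nearly the right distribution;
- (b) each answer takes sublinear time;
- (c) different queries share nothing except the input and a random tape.

Dong and Mani [DM25] gave such an oracle for $(k,d)$-formulas with $d\le2^{k/400}$ and $k$ large. Local samplers for spin systems and other constraint problems appear in [AJ22, FGW+25, LWY26]. Most recently, Liu, Wang, Yin and Zhou [LWYZ26] reached the uniqueness threshold of the hard-core model, with a sampler that remembers its earlier answers.

All of these algorithms use the Markov property: once the boundary of a region is fixed, everything outside it can be ignored. A single global constraint destroys this property. The most common one prescribes the *weight* $|x|$ of the solution, that is, its number of true variables.

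Global algorithms for this constraint are well understood for independent sets in graphs of maximum degree $\Delta\ge3$. Davies and Perkins [DP23] located the computational threshold at density
$$\alpha_c(\Delta)=\frac{\lambda_c(\Delta)}{1+(\Delta+1)\lambda_c(\Delta)},\qquad\text{where}\quad\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}.$$
Nearly linear time samplers below this threshold were found by Jain, Perkins, Sah and Sawhney [JPSS22] and by Jain, Michelen, Pham and Vuong [JMPV23].

It is not clear that local access should be possible under such a constraint. The usual method weights each solution by $\lambda^{|x|}$, tunes the *activity* $\lambda$ until the mean weight is within $O(\sqrt n)$ of the target $m$, and rejects samples of the wrong weight. A local algorithm cannot check the weight. Nor can it tune $\lambda$: estimating the mean this accurately takes linearly many probes, even for a disjoint union of small formulas of two kinds. Yet its $n$ separately computed answers must add up to exactly $m$.

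We show that local access is possible. To our knowledge, these are the first sublinear-time local access algorithms for any of the three distributions below. The model is made precise in Definition 2.1.

**Theorem 1.1 ($k$-SAT).** *There is an absolute constant $c_0>0$ with the following property. Fix $c>0$, and fix $k$, $d$ and $\beta\in[1/2,1)$ with*
$$(kd)^5\beta^k\le c_0 .$$
*For $(k,d)$-formulas on sufficiently many variables and integers $(1-\beta)n\le m\le\beta n$, there is $(\operatorname{polylog}n,\,n^{-c})$-random local access to the uniform distribution over satisfying assignments of weight $m$.*

**Theorem 1.2 (Independent sets and matchings).** *Fix $\Delta\ge3$ and $c,\delta>0$. For graphs of maximum degree at most $\Delta$ and sufficiently large $n$, there is $(\operatorname{polylog}n,\,n^{-c})$-random local access to the uniform distribution over*

1. *independent sets of size $m$, if the graph has $n$ vertices and $\delta n\le m\le(\alpha_c(\Delta)-\delta)n$;*
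2. *matchings of size $m$, if the graph has $n$ edges and matching number $m^*$, and $\delta m^*\le m\le(1-\delta)m^*$.*

*Unless $\mathsf{NP}=\mathsf{RP}$, the constant $\alpha_c(\Delta)$ cannot be replaced by a larger one.*

Both theorems follow from one general result, Theorem 3.2. Its proof has three parts.

The first part is the main new step. We reveal the variables one at a time. Given the past and the constraint $|x|=m$, the law of the next variable is, up to exponentially small error, a quotient of two contour integrals. Apart from a local factor, this quotient depends on the formula only through averages of local cumulants. We show that it is an analytic function of these averages, bounded on a polydisc *that does not shrink with $n$*. One randomly chosen term of its power series is therefore a bounded estimate, and evaluating that term takes $O(1)$ expected probes. The estimate includes the finite-size corrections of every fixed order, and it needs $\lambda$ only to constant accuracy.

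The second part bounds the recursion. A probe of an earlier variable triggers that variable's own step, and the expected number of probes per step may be far above one. We use a random order, as Nguyen and Onak [NO08] did for greedy algorithms. Our probes are adaptive and depend on the order itself, so a decoupling argument is needed.

The third part makes the weight exact. Linearly many variables end up unconstrained. We use them to meet a quota in each of many small random buckets, and then shuffle them to remove all trace of the buckets.

We borrow several ideas. Local central limit theorems and a final correction on unconstrained sites were used for global sampling in [JPSS22]. Simulating analytic functions of unknown probabilities goes back to Nacu and Peres [NP05]. For $k$-SAT we use Beck's freezing rule [Bec91], Alon's counting of connected sets [Alo91], and a $2$-tree expansion of the kind introduced in [LWYZZ26]. For graphs we correct a constant-depth prediction by a subcritical recursion, in the spirit of [LWYZ26].

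## 2 Preliminaries

### Notation

Until the appendices, $\Phi$ is a CNF formula on $V=[n]$ with clauses of width at most $k$ and variable degrees at most $d$. Put $D=kd$. Two variables are *adjacent* if they share a clause.

Let $\mu_\lambda$ be the distribution on solutions with $\mu_\lambda(x)\propto\lambda^{|x|}$, and put $q=\lambda/(1+\lambda)$. Our target is $\nu=\mu_\lambda(\,\cdot\mid|x|=m)$, which does not depend on $\lambda$. A *pinning* $\tau$ is a partial assignment. We write $\mu^\tau_\lambda$ and $\nu^\tau$ for the conditional distributions, and $|x|$ always includes the pinned variables. The formula $\Phi^\tau$ is obtained by deleting the clauses that $\tau$ satisfies and the literals that it falsifies.

Implicit constants never depend on $n$, $m$ or the formula. A quantity is *negligible* if it is $n^{-\omega(1)}$. We assume throughout that $n$ is large.

### 2.1 The random local access model

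An algorithm may read a clause, the list of clauses containing a variable, or a cell of a tape of independent uniform numbers in $[0,1]$. Each read and each arithmetic operation has unit cost.

**Definition 2.1.** A *$(T,\delta)$-random local access algorithm* for $\nu$ is a deterministic procedure that, given $n$, $m$, a variable $v$, and access to $\Phi$ and the tape, returns a bit $Y_v$. For every $v$ its expected cost must be at most $T$, and the vector $Y=(Y_v)_{v\in V}$ must satisfy $d_{\mathsf{TV}}(Y,\nu)\le\delta$.

Since $Y_v$ depends only on the input, the tape and $v$, such an algorithm is consistent and memoryless.

### 2.2 Three local primitives

**Lemma 2.2 ([GPS88, Lin92]).** *The variables have a proper coloring with at most $D+1$ colors, whose last class is a maximal independent set, such that the color of any variable can be computed deterministically at cost $\operatorname{polylog}n$.*

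This follows by simulating the $O(\log^*n)$-round distributed algorithms for coloring and maximal independent set on a ball. The last class has at least $n/D$ variables.

**Lemma 2.3 ([MR14]).** *The tape defines a random permutation of $[n]$, at negligible total variation distance from uniform, that can be evaluated and inverted at any point at cost $\operatorname{polylog}n$.*

**Lemma 2.4 (Amplification).** *Let $L\ge2$ and $\delta>0$. From independent copies of a random variable in $[-L,L]$ with mean $z\in[-1+\delta,1-\delta]$, one can produce a random sign with mean exactly $z$. The expected number of copies and operations is $O(L^2/\delta^2)$.*

*Proof.* Huber [Hub16] produces a coin of bias $Cp$ from $O(C/\epsilon)$ expected coins of bias $p$, whenever $C>1$ and $Cp\le1-\epsilon$. One copy gives a coin of bias $(L+z)/(2L)$. Multiply its bias by $2L/(1+L)$ and take the complement, obtaining bias $(1-z)/(1+L)$. Multiply by $(1+L)/2$ and take the complement again, obtaining bias $(1+z)/2$. The two values of $\epsilon$ are $\delta/(1+L)$ and $\delta/2$. ∎

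### 2.3 Deferral rules

We reveal a solution $x$ by visiting the variables in increasing order of color, in any order within a color. A *deferral rule* decides whether the current variable $v$ is *deferred*. If it is not, it is pinned to $x_v$. The rule takes constant time and may use only the color of $v$, the clauses containing $v$, and the states of its neighbors of smaller color.

A pinning that occurs at some moment of such a process is *admissible*. The final pinning $\tau^*$ does not depend on the order within colors.

A deferred variable is *free* if it lies in no clause of $\Phi^{\tau^*}$. Let $F$ be the set of free variables. The other deferred variables split into the connected *components* of $\Phi^{\tau^*}$. Let $K(v)$ be the component containing $v$, with $K(v)=\emptyset$ if $v$ is pinned or free.

The *skeleton* of $x$ is its restriction $y$ to $V\setminus F$. Given the skeleton, the free variables are independent Bernoulli$(q)$ variables under $\mu_\lambda$. Under $\nu$ they form a uniformly random vector of weight $m-|y|$.

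## 3 A random local access algorithm for solutions of prescribed weight

The following condition concerns only the measures $\mu_\lambda$, which have no global constraint.

**Condition 3.1.** A family of formulas has a deferral rule, constants $B\ge2$ and $b,\gamma\in(0,1)$, and rationals $0<\lambda_-<\lambda_+$ such that the following hold for all $\lambda\in[\lambda_-,\lambda_+]$.

- **(C1) Marginals.** Suppose $\tau$ is admissible and the next variable $v$ is not deferred. Then either $v$ is forced by a unit clause of $\Phi^\tau$, or $b\le\mu_\lambda^\tau(x_v=1)\le1-b$.
- **(C2) Coefficients.** For admissible $\tau$ and unpinned $u$, write $\mu^\tau_{\lambda e^w}(x_u=1)=\sum_jg_{u,j}w^j$ near $w=0$. Given $\lambda,u,j$ and probe access to $\tau$, a randomized procedure returns a number with mean $g_{u,j}$ and absolute value at most $B^{j+1}$. Its expected cost, counting probes, is at most $B^{j+1}$.
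- **(C3) Free variables.** $\mu_\lambda(|F|<\gamma n)\le e^{-\gamma n}$.
- **(C4) Shattering.** For every $c'>0$ there are constants $\varepsilon,C>0$ such that $\mathbb E_{\mu_\lambda}e^{\varepsilon|K(v)|}\le C$ for every $v$, and $\mu_\lambda\big(\sum_ve^{\varepsilon|K(v)|}>Cn\big)\le n^{-c'}$. For each fixed rational $\lambda$, the law of a component under $\mu_\lambda^{\tau^*}$ can be sampled exactly in expected time polynomial in its size.

**Theorem 3.2.** *Suppose Condition 3.1 holds, and fix $c>0$. For sufficiently large $n$ and all integers $m$ with $\mathbb E_{\mu_{\lambda_-}}|x|\le m\le\mathbb E_{\mu_{\lambda_+}}|x|$, there is $(\operatorname{polylog}n,\,n^{-c})$-random local access to $\nu$.*

Take $\varepsilon$ and $C$ from (C4) with $c'=c+2$, and put $h(K)=e^{\varepsilon|K|}$. Enlarge $B$ so that $B\ge20/\varepsilon$. We will choose small positive constants $\rho$, $\eta$ and $\eta_0$, in that order.

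The algorithm locally simulates a sequential process. Every variable and every component gets an independent uniform *time* in $[0,1]$. The variables are processed by color, and by time within a color. The components are then processed by time.

The subroutine $\mathsf{Step}(v)$ returns $0$, $1$ or "deferred", and $\mathsf{Step}(K)$ returns an assignment to $K$. Each step has its own part of the tape, with a component indexed by its least variable. When $\mathsf{Step}(v)$ *probes* a variable $u$, it calls $\mathsf{Step}(u)$ if $u$ comes earlier, and otherwise regards $u$ as unpinned. Results are cached during a query and discarded afterwards.

> **Algorithm 1.** Input: a variable $v$.
>
> 1. Compute an activity $\lambda\leftarrow\mathsf{Calibrate}()$ from a fixed part of the tape.
> 2. If $\mathsf{Step}(v)\in\{0,1\}$, return it.
> 3. Find $K(v)$ by breadth-first search, calling $\mathsf{Step}$ on the variables encountered.
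> 4. If $K(v)\neq\emptyset$, return the value of $v$ in $\mathsf{Step}(K(v))$.
> 5. Return $\mathsf{Fill}(v)$.

The subroutine $\mathsf{Fill}$, defined in Section 6, assigns the free variables so that the total weight is $m$. It cannot handle the global constraint by itself.

**Example 3.3.** Consider independent sets in a graph with $n/4$ disjoint edges and $n/2$ isolated vertices. Suppose $\mu_\lambda$ has mean weight exactly $m$. Under $\mu_\lambda$, the weights on the edges and on the isolated vertices are independent and asymptotically normal, with variances $s_1n$ and $s_2n$. Under $\nu$, the weight on the edges has asymptotic variance $s_1s_2n/(s_1+s_2)$. So sampling the edges from $\mu_\lambda$ and repairing the weight on the isolated vertices leaves a constant error in total variation.

The steps must therefore sample from $\nu^\tau$ itself. Call a pinning $\tau$ met by the process *good* if
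$$\big|\mathbb E_{\mu^\tau_\lambda}|x|-m\big|\le\eta n\qquad\text{and}\qquad\mu_\lambda^\tau(|F|<\gamma n)\le e^{-\gamma n/2}.\tag{1}$$

**Theorem 3.4.** *Assume Condition 3.1, and let $\lambda$ belong to a fixed finite set of rationals in $[\lambda_-,\lambda_+]$. The steps can be implemented so that the following hold whenever the current pinning $\tau$ is good. Costs exclude the work inside recursive calls.*

1. *$\mathsf{Step}(v)$ returns each outcome with its probability under $\nu^\tau$, up to negligible relative error. Every possible outcome has probability at least $b/3$. In expectation it makes $O(1)$ probes and $\operatorname{polylog}n$ other operations.*
2. *If $h(K)\le Cn$, then $\mathsf{Step}(K)$ returns each outcome with its probability under $\nu^\tau$, up to negligible relative error. Suppose also that all components have size $O(\log n)$. Conditioned on any outcome, its expected cost is $h(K)\operatorname{polylog}n$, and its expected number of calls to a given $\mathsf{Step}(K')$ is $O(h(K)|K'|/n)$.*

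For a small constant $\gamma'>0$, call a skeleton $y$ *typical* if

- **(T1)** $\sum_vh(K(v))\le Cn$;
- **(T2)** $\gamma'n\le m-|y|\le|F|-\gamma'n$;
- **(T3)** with probability at least $1-e^{-\gamma'n}$ over the times, every pinning met while revealing $y$ is good.

Note that (T1) forces all components to have size $O(\log n)$.

**Lemma 3.5.** *Under the hypotheses of Theorem 3.2, $\mathsf{Calibrate}$ can choose $\lambda$ from a fixed finite set of rationals at expected cost $\operatorname{polylog}n$, so that the following holds except with negligible probability. The skeleton $y$ of $x\sim\nu$ is typical with probability $1-O(n^{-c-2})$, and $\mathbb E_\nu[h(K(v))\mathbf 1_{y\text{ typical}}]=O(1)$ for every $v$.*

## 4 Proof of Theorem 3.4 and Lemma 3.5

### 4.1 A saddle-point estimate on a fixed polydisc

Let $\sigma$ be the minimum of $\gamma q(1-q)/2$ over $\lambda\in[\lambda_-,\lambda_+]$, and let $A=4B^4$. For a sequence $a=(a_0,a_1,\dots)$ and a function $g$ analytic on $|w|\le3\rho$, define
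$$\psi_a(w)=\sum_{j\ge0}\frac{a_jw^{j+1}}{j+1},\qquad I_a(g)=\frac1{2\pi i}\int_{-i\rho}^{i\rho}g(w)e^{n\psi_a(w)}\,dw,\qquad R_a(g)=\frac{I_a(g)}{I_a(1)}.$$
Write $\|g\|$ for the maximum of $|g|$ on that disc.

**Lemma 4.1.** *Let $\rho$ be sufficiently small in terms of $B$ and $\sigma$. Suppose the complex sequence $a$ satisfies*
$$|a_0|\le\rho^2,\qquad|a_1-B^2|\le B^2-\sigma/2,\qquad|a_j|\le A^j\quad(j\ge2).\tag{2}$$
*Then $\psi_a'$ has a unique zero $w_*$ in $|w|\le3\rho$, and $|w_*|\le4|a_0|/\sigma$. Uniformly in $a$ and $g$,*
$$I_a(g)=\frac{e^{n\psi_a(w_*)}}{\sqrt{2\pi n\psi_a''(w_*)}}\Big(g(w_*)+O\big(\|g\|/\sqrt n\big)\Big).$$
*In particular, $I_a(1)\neq0$ and $R_a(g)=g(w_*)+O(\|g\|/\sqrt n)$.*

*Proof.* Write $\psi=\psi_a$. We have $\operatorname{Re}a_1\ge\sigma/2$. For small $\rho$ we also have $|\psi''-a_1|\le\sigma/4$ on the disc, so $\operatorname{Re}\psi''\ge\sigma/4$ there. The map $w\mapsto w-\psi'(w)/a_1$ is $\frac12$-Lipschitz and moves $0$ by at most $2|a_0|/\sigma$. Its unique fixed point is $w_*$.

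Move the contour to $w_*+[-i\rho,i\rho]$. Taylor's formula with integral remainder gives
$$\operatorname{Re}\big(\psi(w_*+i\vartheta)-\psi(w_*)\big)\le-\sigma\vartheta^2/8\qquad(|\vartheta|\le\rho).$$
The two connecting segments have length $O(\rho^2)$, and $\psi'=O(\rho)$ on them, with constants depending only on $B$ and $\sigma$. For small $\rho$ we thus have $\operatorname{Re}(\psi-\psi(w_*))\le-\sigma\rho^2/16$ on them, and their relative contribution is exponentially small.

On the main segment, replace $g$ by $g(w_*)$ and $\psi-\psi(w_*)$ by $-\psi''(w_*)\vartheta^2/2$. After division by $e^{n\psi(w_*)}$, the error is
$$O(\|g\|)\int_{\mathbb R}\big(|\vartheta|+n|\vartheta|^3\big)e^{-n\sigma\vartheta^2/8}\,d\vartheta=O(\|g\|/n).$$
Evaluating the Gaussian integral finishes the proof. ∎

Fix such a $\rho$ with $3\rho\le1/(2B^2)$. If $a$ is real, then so is $w_*$, and the lemma gives
$$I_a(1)\ge\Omega(n^{-1/2})\,e^{-O(a_0^2)n}.\tag{3}$$

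### 4.2 Estimating the quotient from a constant number of draws

**Lemma 4.2.** *Let $a$ and $g=\sum_jg_jw^j$ have real coefficients, with $|a_0|\le\rho^2/4$ and $\sigma\le a_1\le B^2$. Suppose we can draw independent unbiased estimates of $a_j$ bounded by $B^{j+1}$ (by $B+1$ when $j=0$), and of $g_j$ bounded by $GB^{j+1}$, where $1\le G\le n$. Charge $B^{j+1}$ for a draw of index $j$.*

*Then we can produce a number of absolute value $O(G)$ whose mean differs negligibly from $R_a(g)$. The expected charge is $O(1)$, and the expected number of other operations is $\operatorname{polylog}n$.*

*Proof.* Use the coordinates
$$z_0=\frac{a_0}{\rho^2},\qquad z_1=\frac{B^2-a_1}{B^2-\sigma/2},\qquad z_i=\frac{a_i}{A^i}\quad(i\ge2),$$
in which (2) is the unit polydisc. By Lemma 4.1, $R_a(w^j)$ is analytic in each coordinate and bounded by $2(3\rho)^j$ on this polydisc. For finitely supported $z$, Cauchy's estimates give
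$$R_a(w^j)=\sum_\alpha c_{j,\alpha}z^\alpha,\qquad|c_{j,\alpha}|\le2(3\rho)^j,\tag{4}$$
where $\alpha$ ranges over finitely supported multi-indices. The coefficients are real and depend on $n$, but not on $a$.

Put $\theta_0=1/2$. Fix $\theta_1$ strictly between $(B^2-\sigma)/(B^2-\sigma/2)$ and $1$. For $i\ge2$ put $\theta_i=B^{i+1}/A^i\le4^{-i}B^{-i-1}$. Our sequence satisfies $|z_i|\le\theta_i$, and $\kappa=\prod_i(1-\theta_i)$ is a positive constant. So (4) converges absolutely at our sequence, and it holds there by dominated convergence.

For each $i$ we can draw a number in $[-1,1]$ with mean $z_i/\theta_i$. For $i\ge2$, divide an estimate of $a_i$ by $B^{i+1}$. For $i=0,1$, the required mean is bounded away from $\pm1$, so Lemma 2.4 applies at constant expected charge.

Let $\theta=3\rho B$. Choose $j$ with probability $(1-\theta)\theta^j$. Independently choose $\alpha$ with probability $\kappa\prod_i\theta_i^{\alpha_i}$, so that its coordinates are independent geometric variables. For each $i$ draw $\alpha_i$ of the numbers just described, and let $\Pi$ be the product of all of them. Draw an estimate $\hat g_j$ and return
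$$\frac{c_{j,\alpha}\,\hat g_j\,\Pi}{\kappa(1-\theta)\theta^j}.$$
The mean is $\sum_{j,\alpha}g_jc_{j,\alpha}z^\alpha=R_a(g)$. By (4), the absolute value is at most $2GB/(\kappa(1-\theta))$. The expected charge is $O\big(\sum_j\theta^jB^{j+1}+\sum_i\theta_iB^{i+1}\big)=O(1)$.

It remains to carry this out efficiently. The quantity $s=j+\sum_i(i+1)\alpha_i$ has an exponential tail. We may therefore draw only the $\alpha_i$ with $i\le\log^2n$, truncate the product $\kappa$ accordingly, and return $0$ if $s>\log^2n$. This changes the mean negligibly.

At $z=0$ we have $\psi_a=B^2w^2/2$. Divide the numerator and denominator of $R_a(w^j)$ by the value of the denominator at $z=0$. Their relevant Taylor coefficients in $z$ are then explicit multiples of moments, of order at most $s$, of the normalized weight $e^{nB^2w^2/2}$ on $[-i\rho,i\rho]$. Replace these by the Gaussian moments on the whole imaginary axis, at an error of $e^{-\Omega(n)}$.

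Division of power series now gives $c_{j,\alpha}$ in $\prod_i(\alpha_i+1)^2\operatorname{polylog}n$ operations. This recursion has depth at most $s$ and coefficients of size at most $\exp(\operatorname{polylog}n)$, so the error remains $e^{-\Omega(n)}$. Finally, $\mathbb E\prod_i(\alpha_i+1)^2=\prod_i(1+O(\theta_i))=O(1)$. ∎

### 4.3 The steps

Let $\tau$ be good, and define $a$ by
$$\frac1n\Big(\sum_{u\in V}\mu^\tau_{\lambda e^w}(x_u=1)-m\Big)=\sum_ja_jw^j.$$
To estimate $a_j$, choose $u$ uniformly and probe it. Use its value if it is pinned, and use (C2) otherwise. This also works after some components have been assigned, since the remaining unpinned variables have the same marginals as under $\tau^*$.

In particular $|a_j|\le B^{j+1}$. Integrating in $w$ and continuing analytically gives
$$\mathbb E_{\mu^\tau_\lambda}e^{w(|x|-m)}=e^{n\psi_a(w)}\qquad(|w|<1/B).\tag{5}$$
This identity does not require $\tau$ to be good. Goodness gives $|a_0|\le\eta$. It also gives $a_1\ge\sigma$, because conditioning on the skeleton shows that $na_1=\operatorname{Var}|x|\ge q(1-q)\,\mathbb E|F|$.

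Let $E$ be an event determined by the skeleton. For $\rho\le|\vartheta|\le\pi$, conditioning on the skeleton gives
$$\Big|\mathbb E_{\mu^\tau_\lambda}\big[\mathbf 1_Ee^{i\vartheta|x|}\big]\Big|\le e^{-\gamma n/2}+|1-q+qe^{i\vartheta}|^{\gamma n}\le e^{-\gamma_1n},\tag{6}$$
where $\gamma_1>0$ does not depend on $\eta$. Choose $\eta\le\rho^2/8$ so small that (3) is at least $e^{-\gamma_1n/2}$ whenever $|a_0|\le2\eta$.

**The step for a variable.** Probe the neighbors of $v$. If $v$ is deferred or forced, return that outcome. Otherwise let $g(w)=\mu^\tau_{\lambda e^w}(x_v=1)$. Then $\mathbb E_{\mu_\lambda^\tau}[x_ve^{w(|x|-m)}]=g(w)e^{n\psi_a(w)}$. Fourier inversion and (6) give
$$\nu^\tau(x_v=1)=\frac{I_a(g)+O(e^{-\gamma_1n})}{I_a(1)+O(e^{-\gamma_1n})}=R_a(g)+O(e^{-\gamma_1n/2}).$$

By Lemma 4.1, $R_a(g)=g(0)+O(\eta)+o(1)$. By (C1), this lies in $[b/2,1-b/2]$ if $\eta$ is small. Lemma 4.2 with $G=1$ gives a bounded estimate of $R_a(g)$. Lemma 2.4 turns $O(1)$ expected copies of it into a bit with the same mean, and we return that bit. This proves part 1 of Theorem 3.4.

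**The step for a component.** Under $\mu_\lambda^\tau$, the restriction $x_K$ is independent of the weight $W$ outside $K$. Define $a$ as above, but with $W$ in place of $|x|$, so that the variables of $K$ contribute zero. Since $|K|=O(\log n)$, we have $|a_0|\le2\eta$. The bound $a_1\ge\sigma$ and the analogues of (5) and (6) still hold. For an assignment $\xi$ to $K$, Fourier inversion gives
$$\nu^\tau(x_K=\xi)\ \propto\ \mu^\tau_\lambda(x_K=\xi)\,\mu_\lambda^\tau(W=m-|\xi|)\ \propto\ \mu^\tau_\lambda(x_K=\xi)\Big(R_a(e^{|\xi|w})+O(e^{-\gamma_1n/2})\Big).$$

Put $G=h(K)^{1/20}\le(Cn)^{1/20}$. Since $B\ge20/\varepsilon$, we have $|\xi|^j/j!\le GB^j$, and $1/G\le|e^{|\xi|w}|\le G$ on $|w|\le3\rho$. Lemma 4.1 then gives $1/(2G)\le R_a(e^{|\xi|w})\le2G$.

We use rejection sampling. Propose $\xi$ using (C4), and accept with probability $R_a(e^{|\xi|w})/(4G)$, which lies in $[1/(8G^2),1/2]$. Lemmas 4.2 and 2.4 produce this coin, up to negligible relative error, at expected charge $O(G^4)$. The output has the required law.

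The rejected rounds are independent of the output, and there are $O(G^2)$ of them in expectation. The last round is conditioned on an event of probability $\Omega(G^{-2})$. So, given any output, the expected charge is $O(G^6)=O(h(K))$. Each draw for $a$ picks a fresh uniform variable and explores its component, which has size $O(\log n)$. That component is $K'$ with probability $|K'|/n$. The same accounting therefore bounds the expected number of calls to $\mathsf{Step}(K')$ by $O(G^6|K'|/n)$. This proves part 2. ∎

### 4.4 Calibration and typical skeletons

*Proof of Lemma 3.5.* The mean density $\mathbb E_{\mu_\lambda}|x|/n$ is a $B^2$-Lipschitz function of $\log\lambda$, and it equals $m/n$ at some $\lambda_*\in[\lambda_-,\lambda_+]$. Fix a sufficiently fine finite grid of rational activities. At each grid point, $\mathsf{Calibrate}$ averages $\lceil\log^2n\rceil$ estimates of $a_0$ for the empty pinning. It returns the point whose average is closest to zero. By Hoeffding's inequality, this point has $|a_0|\le\eta_0$ except with negligible probability.

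Fourier inversion for the empty pinning, with (3) and (6), now gives
$$\mu_\lambda(|x|=m)\ge e^{-O(\eta_0^2)n},\qquad\mu_{\lambda_*}(|x|=m)=\Omega(n^{-1/2}).\tag{7}$$
In particular, solutions of weight $m$ exist.

Under $\mu_{\lambda_*}$ there are $\Omega(n)$ free ones and $\Omega(n)$ free zeros, except with probability $e^{-\Omega(n)}$. By (7), the same is true under $\nu$. This gives (T2).

If $y$ satisfies (T2), then $\mu_{\lambda_*}(|x|=m\mid y)=O(n^{-1/2})$, since this is a binomial probability with $\Omega(n)$ trials. Hence $\nu(y)=O(\mu_{\lambda_*}(y))$. Condition (C4) now gives (T1) with probability $1-O(n^{-c-2})$, and it gives the bound on $h(K(v))$.

For (T3), fix the times and a number of steps. The possible pinnings after that many steps partition the solutions. If $\tau$ violates the first condition in (1), then (5) at $w=\pm\eta/(2B^2)$ gives
$$\mu_\lambda^\tau(|x|=m)\le e^{n(-\eta|w|+B^2w^2)}=e^{-\eta^2n/(4B^2)}.$$
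By (C3) and Markov's inequality, the pinnings violating the second condition have total $\mu_\lambda$-probability at most $e^{-\gamma n/2}$. Divide both bounds by $\mu_\lambda(|x|=m)$ and take $\eta_0$ small. The pinning is then good with $\nu$-probability $1-e^{-\Omega(n)}$. A union bound over the steps, followed by Markov's inequality over $y$, gives (T3). ∎

## 5 The cost of the recursion

Suppose we condition on the times and on the process producing the skeleton $y$. The steps then run independently, each conditioned on returning the outcome prescribed by $y$.

This motivates the following *ideal experiment* for a fixed typical $y$. Draw independent uniform times. Each step with a good pinning runs independently, conditioned on its prescribed outcome. A step with a bad pinning returns its prescribed outcome and makes no probes.

**Lemma 5.1.** *In the ideal experiment, the expected number of steps of the same color as $v$ that are reached from $\mathsf{Step}(v)$ is $O(1)$.*

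*Proof.* A *chain* is a sequence $v=v_0,v_1,\dots,v_\ell$ of variables of this color, with decreasing times, such that each $v_{i+1}$ is probed by $v_i$ but by none of $v_0,\dots,v_{i-1}$. A shortest sequence of calls is a chain, so every step reached is the end of a chain.

Consider also the *unconditioned experiment*. In it, every step runs with fresh coins, while its probes are still answered according to $y$ and the times. Given the times, whether a sequence is a chain depends only on the runs of $v_0,\dots,v_{\ell-1}$. In the ideal experiment, each of these runs either makes no probes or is conditioned on an event of probability at least $b/3$. So the expected number of chains of length $\ell$ is at most $(3/b)^\ell$ times its value in the unconditioned experiment.

Work in the unconditioned experiment. Let $f_\ell(s)$ be the expected number of chains of length $\ell$ whose last time $t_{v_\ell}$ is at least $s$. For a given sequence, reveal $t_v$, the runs of $v_0,\dots,v_{\ell-1}$, and the times of the variables that they probe. Then run $v_\ell$. Whenever it probes a new variable of this color, that variable's time is uniform and independent of everything revealed. It therefore lies in $[s,t_{v_\ell})$ with probability $(t_{v_\ell}-s)_+$.

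Given all the times, the expected number of distinct variables probed by $v_\ell$ is at most a constant $C_1$ if its pinning is good. It is at most $n$ otherwise. By (T3),
$$f_{\ell+1}(s)\le C_1\int_s^1f_\ell(s')\,ds'+n^{\ell+1}e^{-\gamma'n}.$$
Since $f_0\le1$, induction gives $f_\ell(s)\le C_1^\ell(1-s)^\ell/\ell!+e^{-\Omega(n)}$ for $\ell\le\ell_0=\lceil\log n\rceil$.

In the ideal experiment, the expected number of chains shorter than $\ell_0$ is thus at most $e^{3C_1/b}+o(1)$. A chain of length $\ell_0$ exists with negligible probability, and even then at most $n$ steps are reached. ∎

**Proposition 5.2.** *In the ideal experiment, the expected cost including all recursive calls is $\operatorname{polylog}n$ for $\mathsf{Step}(v)$ and $h(K)\operatorname{polylog}n$ for $\mathsf{Step}(K)$.*

*Proof.* Let $T_i$ be the largest expected cost for a variable of color at most $i$. Given the times, whether a step is reached is independent of its own run. Even after conditioning on its outcome, that run makes $O(1)$ expected probes and $\operatorname{polylog}n$ expected operations. The times and runs of smaller colors are independent of those of color $i$. Lemma 5.1 therefore gives $T_i\le\operatorname{polylog}n+O(T_{i-1})$. There are $O(1)$ colors, so the first claim follows.

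By (T1), we have $\sum_{K'}|K'|h(K')\le Cn$. A given sequence of $\ell+1$ distinct components has decreasing times with probability $1/(\ell+1)!$. By Theorem 3.4 and independence of the runs, the expected sum of $h(K')$ over the components reached from $K_0=K$ is at most
$$\sum_{\ell\ge0}\frac1{(\ell+1)!}\sum_{K_1,\dots,K_\ell}h(K_\ell)\prod_{i=0}^{\ell-1}\frac{C_2h(K_i)|K_{i+1}|}{n}\ \le\ h(K)\,e^{C_2C}$$
for a constant $C_2$. Each component step reached costs $h(K')\operatorname{polylog}n$ in expectation. By the first claim and independence, each of its calls to a variable step costs a further $\operatorname{polylog}n$. ∎

## 6 Proof of the main theorems

We first define $\mathsf{Fill}$. Let $\pi$ and $\pi'$ be independent permutations from Lemma 2.3. Outside an event of negligible probability, we may treat them as exactly uniform.

Cut $[n]$ into intervals with lengths between $L=\lceil\log^2n\rceil$ and $2L$. The image under $\pi$ of an interval $(i,j]$ is a *bucket*, and its *quota* is $\lfloor jm/n\rfloor-\lfloor im/n\rfloor$. The quotas add up to $m$. In each bucket, let $r$ be the quota minus the number of ones of the skeleton. Give the *provisional value* $1$ to the first $r$ free variables of the bucket, and $0$ to its other free variables.

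$\mathsf{Fill}(v)$ applies $\pi'$ to $v$, repeating until it reaches a free variable $v'$, and returns the provisional value of $v'$. This is the cycle-walking method of [BR02].

**Lemma 6.1.** *Fix a typical skeleton $y$. Except with negligible probability over $\pi$, the vector $(\mathsf{Fill}(v))_{v\in F}$ is uniform among vectors of weight $m-|y|$.*

*Proof.* Let $f$ be the number of free variables in a bucket. By (T2), both $r$ and $f-r$ have expectation at least $\gamma'L-1$. By Hoeffding's inequality for sampling without replacement, $0\le r\le f$ in every bucket except with negligible probability. The provisional values then have weight exactly $m-|y|$. The first-return map of $\pi'$ is a uniform permutation of $F$, independent of those values. ∎

*Proof of Theorem 3.2.* Let $\mathcal G$ be the event that calibration succeeds, the process produces a typical skeleton through good pinnings, and the permutations behave as above.

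Fix a successfully calibrated $\lambda$, a typical $y$, and times for which all its pinnings are good. By Theorem 3.4 and the chain rule, the process produces $y$ with probability $\nu(y)$, up to negligible relative error. Lemmas 3.5 and 6.1 then show that $\mathbb P(\mathcal G)=1-O(n^{-c-2})$. They also show that the answers of Algorithm 1 are within total variation distance $O(n^{-c-2})$ of $\nu$.

On $\mathcal G$, the joint law of the skeleton, the times and the runs has density at most $1+o(1)$ with respect to drawing $y$ from $\nu$ and performing the ideal experiment. By Proposition 5.2 and Lemma 3.5, lines 1–4 of Algorithm 1 have expected cost $\operatorname{polylog}n$ on $\mathcal G$.

In $\mathsf{Fill}$, the walk has expected length at most $n/|F|=O(1)$. Given its size, the bucket of $v'$ consists of $v'$ and a uniformly random set of other variables. By (T1), the expected sum of $h(K(u))$ over the bucket is $O(L)$. The variables examined depend only on $y$, $\pi$ and $\pi'$. So Proposition 5.2 bounds the expected cost of $\mathsf{Fill}$ on $\mathcal G$ by $\operatorname{polylog}n$ as well.

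Finally, stop any query that exceeds $n^{c+2}$ operations and return $0$. The answer is still a function of the input, the tape and the queried variable. The expected cost is now at most $\operatorname{polylog}n+n^{c+2}\,\mathbb P(\mathcal G^c)=\operatorname{polylog}n$. By Markov's inequality, the probability that $\mathcal G$ holds and some query is stopped is at most $n^{-c-1}\operatorname{polylog}n$. The total error is below $n^{-c}$. ∎

Theorems 1.1 and 1.2 follow by verifying Condition 3.1 and the range of $m$. This is done in Appendices A and B.

## 7 Concluding remarks

Querying every variable turns each of our algorithms into a global sampler with expected cost $n\operatorname{polylog}n$. We have not tried to optimize the dependence on the fixed parameters, and Lemma 5.1 makes it large.

For independent sets, the upper limit on the density is optimal. For $k$-SAT we do not reach the exponent $1/2$ at which unconstrained sampling becomes hard. Our exponent $1/5$ comes entirely from Appendix A, where (C2) costs a factor $D^2$ and shattering costs a factor $D^3$. A better deferral rule would improve Theorem 1.1 with no change to the treatment of the global constraint.

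Our proof needs linearly many free zeros and free ones, so it does not cover perfect matchings or weights $m=o(n)$. It would also be interesting to impose several global constraints at once, as in equitable colorings.

## Appendix A. Proof of Theorem 1.1

Two clauses are adjacent if they share a variable in $\Phi$. Closed neighborhoods in this graph have size at most $D$. A set of clauses is *$i$-connected* if it becomes connected when clauses at distance at most $i$ are joined.

We use two standard observations.

**Observation A.1.** In a graph of maximum degree at most $M$, a connected set of size $s$ containing a given root is determined by the $s-1$ pairs (visited vertex, neighbor index) at which breadth-first search finds new members. This *code* is an $(s-1)$-subset of $[s]\times[M]$. There are $\binom{sM}{s-1}\le e^sM^{s-1}$ such subsets.

**Observation A.2.** To prove (C2), it suffices to construct a random analytic function, bounded by a constant on a fixed disc $|w|\le r$, whose mean is $\mu^\tau_{\lambda e^w}(x_u=1)$ and whose $j$th coefficient can be computed at expected cost polynomial in $j+1$. Cauchy's estimate then bounds that coefficient.

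Our functions will be products over branching processes. Each node has at most $1/2$ expected children. It also has a size, with a uniformly exponential tail, that bounds its number of children up to a constant. The total size then has an exponential tail, so any cost polynomial in the total size and in $j$ is acceptable.

### Parameters and marginals

Choose a rational $q_-$ between $(1-2/k)(1-\beta)$ and $(1-1/k)(1-\beta)$. Put $\lambda_-=q_-/(1-q_-)$ and $\lambda_+=1/\lambda_-$. On this interval, $\max(q,1-q)\le\beta(1+2/k)$. Set
$$\beta_1=\beta e^{3/k},\qquad k_1=\lfloor3k/5\rfloor,\qquad p_1=\beta_1^{2k/5},\qquad p_2=\beta_1^{k_1}.$$
Then $p_1\le4\beta^{2k/5}$ and $p_2\le13\beta^{3k/5}$. If $c_0$ is small enough, the hypothesis gives $k\ge10$, $\beta_1<1$, and
$$p_1D^2\le1/60,\qquad p_2D^3\le1/60.$$

A clause is *dangerous* if it is not yet satisfied and has $k_1$ pinned variables. We defer $v$ if it lies in a dangerous clause, or if it has the last color and all its clauses are already satisfied.

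Under an admissible $\tau$, every clause of $\Phi^\tau$ has at least $2k/5$ variables. So it is violated with probability at most $p_1$ under the product measure. By the local lemma in the form of [HSS11], conditioning on all clauses multiplies the probability of an event adjacent to at most $d$ of them by at most $(1-ep_1)^{-d}\le1+1/k$.

Each value of an unpinned variable therefore has probability at most $\beta_1$ under $\mu_\lambda^\tau$. This proves (C1) with $b=1-\beta_1$. The same bound gives $\mathbb E_{\mu_{\lambda_-}}|x|\le(1+1/k)q_-n\le(1-\beta)n$. Symmetrically, $\mathbb E_{\mu_{\lambda_+}}|x|\ge\beta n$.

### Free variables and shattering

Let $\mathcal D$ be the final set of dangerous clauses. For every set $T$ of pairwise disjoint clauses,
$$\mu_\lambda(T\subseteq\mathcal D)\le p_2^{|T|}.\tag{8}$$
Indeed, the first $k_1|T|$ variables pinned in these clauses must all falsify their literals, and each does so with conditional probability at most $\beta_1$.

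Split the clauses into $D$ classes of pairwise disjoint clauses. If a class has $N$ clauses, of which $X$ are dangerous, then (8) gives $\mathbb E2^X\le e^{p_2N}$. Hence $X\le2p_2N+n/(4D^3)$ except with probability $e^{-\Omega(n)}$. Summing over the classes gives $|\mathcal D|\le n/(2D^2)$.

Suppose a variable of the last color is not free. It lies in a clause that the earlier colors leave unsatisfied. Since $k_1<k-1$, this clause has a deferred variable of an earlier color, so it is within distance $1$ of $\mathcal D$. Each clause has at most one variable of the last color. Thus $|F|\ge n/D-D|\mathcal D|\ge n/(2D)$, which proves (C3).

Every variable of a component lies in a dangerous clause. Each component is therefore covered by one *cluster*, meaning a maximal $2$-connected subset of $\mathcal D$. Starting from any clause of a cluster, repeatedly add a nearest clause of the cluster that is disjoint from those already chosen. This yields a $3$-connected set $T$ of disjoint clauses that dominates the cluster. The cluster covers at most $kD|T|$ variables.

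By (8) and Observation A.1, the probabilities of all such sets of size $s$ through a given clause sum to at most $(eD^3p_2)^s\le e^{-3s}$. Starting from a clause containing $v$ gives $\mathbb Ee^{\varepsilon|K(v)|}=O(1)$ whenever $\varepsilon\le1/(kD)$.

Given $c'$, take $\varepsilon=1/(4kD(c'+2))$. Choose one set $T$ for each cluster, and put $H_T=kD|T|e^{\varepsilon kD|T|}$. Then $\sum_ve^{\varepsilon|K(v)|}\le n+\sum_{T\text{ chosen}}H_T$. With probability $1-o(n^{-c'})$, every chosen set is *small*, meaning $|T|\le(c'+2)\log n$. Small sets have $H_T\le\sqrt n$.

Clauses from different clusters are disjoint. Expanding the product and applying (8) therefore gives
$$\mathbb E\prod_{T\text{ chosen, small}}\Big(1+\frac{H_T}{\sqrt n}\Big)\le\exp\Big(\frac1{\sqrt n}\sum_TH_Tp_2^{|T|}\Big)\le e^{C_3\sqrt n},$$
where the sum is over all $3$-connected sets and $C_3$ is a constant. Since $1+t\ge e^{t/2}$ on $[0,1]$, the sum of $H_T$ over small chosen sets exceeds $4C_3n$ with probability at most $e^{-C_3\sqrt n}$.

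Finally, [LWYZZ26] gives an exact sampler for constraint problems with violation probability $p$ and dependency degree $D'$, provided $p(D'+1)^2$ is below an absolute constant. Its expected time is nearly linear for fixed arity, degree and domain size. A fixed rational $q$ can be encoded by a uniform variable on a fixed domain. For small $c_0$, this sampler applies to every component. This proves (C4).

### Coefficients

Fix an admissible $\tau$, let $\Lambda$ be the clause set of $\Phi^\tau$, and put $M=D^2$. Let $\mathbb E_w$ be integration against the complex product measure of activity $\lambda e^w$. Let $V_C$ indicate that the clause $C$ is violated, and put $Z(S)=\mathbb E_w\prod_{C\in S}(1-V_C)$ for $S\subseteq\Lambda$. Write $N_2(T)$ for the set of clauses within distance $2$ of $T$.

For $C\notin S$, we expand $V_C\prod_{C'\in S}(1-V_{C'})$ as follows. Start with $T=\{C\}$. While some remaining clause has distance exactly $2$ from $T$, remove the least such clause $C'$ and branch on the two terms of $1-V_{C'}$. In the second branch, add $C'$ to $T$.

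Each branch ends with a different $2$-connected set $T$ of disjoint clauses. The remaining clauses are the set $S_T$ of those adjacent to $T$, together with $S\setminus N_2(T)$. The latter share no variables with $T\cup S_T$. Hence
$$\mathbb E_w\Big[V_C\prod_{C'\in S}(1-V_{C'})\Big]=\sum_T\varphi_T\,Z(S\setminus N_2(T)),\tag{9}$$
where
$$\varphi_T=(-1)^{|T|-1}\,\mathbb E_w\Big[\prod_{C'\in T}V_{C'}\prod_{C'\in S_T}(1-V_{C'})\Big].$$
Given a candidate $T$, we can replay the expansion to check that it occurs and to find $S_T$.

To estimate $\varphi_T$, give the variables of $T$ their violating values, and draw the other variables of $S_T$ at activity $\lambda$. Multiply the signed integrand by the probability, at activity $\lambda$, that all of $T$ is violated. Multiply also by the likelihood ratio $\prod_ue^{wx_u}/(1-q+qe^w)$, which has at most $kD|T|$ factors. The result $\hat\varphi_T$ is unbiased, and $|\hat\varphi_T|\le(2p_1)^{|T|}$ on a sufficiently small fixed disc.

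Put $U(S,C)=Z(S)/Z(S\cup\{C\})$. When the denominators are nonzero, (9) gives
$$U(S,C)=1+\sum_T\varphi_T\prod_{i=1}^{N_T}U(S_i,C_i).\tag{10}$$
The product telescopes by deleting the clauses of $N_2(T)$ from $S\cup\{C\}$ one at a time, starting with $C$. It has $N_T\le M|T|$ factors.

We define a random function $\hat E(S,C)$, intended to have mean $M(U(S,C)-1)$.

1. Choose a size $s\ge1$ with probability $4^{-s}$. With the remaining probability, return $0$.
2. Choose a uniform $(s-1)$-subset of $[s]\times[M]$. Return $0$ unless it is the code of a set $T$ occurring in (10).
3. Select each $i\le N_T$ independently with probability $1/(M+1)$. Using independent recursive calls, return
$$M\,4^s\binom{sM}{s-1}\Big(1+\frac1M\Big)^{N_T}\hat\varphi_T\prod_{i\text{ selected}}\hat E(S_i,C_i).$$

The expected number of children is at most $\sum_ss4^{-s}<1/2$, so the process terminates. The factor before the product has modulus at most $(8e^2p_1M)^s\le1$, so $|\hat E|\le1$. Taking expectations shows that $\tilde U=1+\mathbb E\hat E/M$ satisfies (10).

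We claim that all $Z(S)$ are nonzero and that $\tilde U=U$. Induct on $|S\cup\{C\}|$. In each product in (10), the first factor is $\tilde U(S,C)$, and the others are true ratios by induction. By (9), the equation rearranges to $\tilde U(S,C)\,Z(S\cup\{C\})=Z(S)$. The right side is nonzero, so the claim follows.

Finally, apply (9) with $S=\Lambda$ and with $C$ a new unit clause $\neg x_u$. Closed neighborhoods still have size at most $D$. Division by $Z(\Lambda)$ expresses $\mu^\tau_{\lambda e^w}(x_u=1)$ as a sum of the same form as the sum in (10). Estimate it in the same way, omitting the factor $M$. Now $|\hat\varphi_T|\le2^{s}p_1^{s-1}$, so the estimate is bounded by the constant $1/(p_1M)$. Observation A.2 gives (C2), and Theorem 3.2 gives Theorem 1.1. ∎

## Appendix B. Proof of Theorem 1.2

Independent sets are the solutions of the clauses $\neg x_u\vee\neg x_v$ over the edges $uv$. Matchings are the independent sets of the line graph. In both cases, we defer $v$ exactly when it has the last color and all its neighbors are pinned to $0$. Every deferred variable is free, so (C4) is trivial.

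Given all other values, a variable equals $0$ with probability at least $1/(1+\lambda)$. If none of its neighbors is pinned to $1$, it equals $1$ with probability at least $q(1+\lambda)^{-d}$. This gives (C1).

The last color class contains $\Omega(n)$ variables with disjoint neighborhoods. The number of these that are free stochastically dominates a binomial variable with success probability $(1+\lambda_+)^{-d}$. This gives (C3).

For (C2) we use the following lemma.

**Lemma B.1.** *Suppose each marginal can either be recognized as zero with $O(1)$ probes, or is the root value of a recursion on a finite tree of bounded degree that does not depend on the activity. Suppose also that:*

1. *the children of a node can be listed at cost polynomial in its depth;*
2. *each node applies one of finitely many rational functions to the activity and the values of its children;*
3. *for a fixed compact interval $J$ and all activities in $[\lambda_-,\lambda_+]$, these functions have no poles on inputs from $J$, and except at the root they take values in $J$;*
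4. *for a fixed $L$, the function $F_\omega$ that expresses the value of a node $\omega$ through the values $L$ levels below it has gradient of $\ell_1$-norm at most $1/8$ in those values, on inputs from $J$.*

*Then (C2) holds.*

*Proof.* Let $R_\omega(\lambda)$ be the value of $\omega$, and let $\zeta>0$ be a small constant. Running the recursion to a large constant depth gives a prediction $\tilde R_\omega$ within $\zeta/16$ of $R_\omega(\lambda)$. For nodes other than the root, it lies in $J$.

Write $R_\omega(\lambda e^w)=\tilde R_\omega+\zeta E_\omega(w)$. The recursion becomes
$$E_\omega=\frac{F_\omega(\lambda e^w,\tilde R+\zeta E)-\tilde R_\omega}{\zeta}=\sum_{i,\alpha}c_{i,\alpha}\,(w/r)^iE^\alpha,$$
where $\tilde R$ and $E$ list the values $L$ levels below $\omega$, and $r$ is another small constant.

The constant term has modulus at most $1/8$. The terms with $i=0$ and $|\alpha|=1$ have total modulus at most $1/8$. By compactness, the $F_\omega$ are analytic and bounded on a fixed complex neighborhood of their real domains. Cauchy's estimates therefore bound the contribution of the remaining terms to $\sum|c_{i,\alpha}|2^{i+|\alpha|}$ by $O(\zeta)+O(r/\zeta)$. Choose $\zeta$ and then $r$ so that the whole sum is at most $1/2$.

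Define $\hat E_\omega$ as follows. Choose a size $s\ge0$ with probability $2^{-s-1}$. Among the finitely many terms with $i+|\alpha|=s$, choose one with probability $2^{s+1}|c_{i,\alpha}|$, and return $0$ if none is chosen. Otherwise return $\operatorname{sign}(c_{i,\alpha})(w/r)^i$ times $\alpha_{\omega'}$ independent copies of $\hat E_{\omega'}$ for each node $\omega'$ that is $L$ levels below $\omega$.

On $|w|\le r$ we have $|\hat E_\omega|\le1$, and induction from the leaves gives $\mathbb E\hat E_\omega=E_\omega$. The expected number of children is $\sum|c_{i,\alpha}||\alpha|\le1/4$. Apply Observation A.2 to $\tilde R_\omega+\zeta\hat E_\omega$ at the root. ∎

**Independent sets.** Choose a rational $\lambda_+<\lambda_c(\Delta)$ with $\lambda_+/(1+(\Delta+1)\lambda_+)\ge\alpha_c(\Delta)-\delta$, and a positive rational $\lambda_-<\min(\delta,\lambda_+)$.

A pinning deletes the pinned vertices and the neighbors of occupied ones. For a vertex $u$ with neighbors $u_1,\dots,u_s$ in the remaining graph $H$, Weitz's recursion [Wei06] for the occupation odds is
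$$R(H,u)=\lambda\prod_{i=1}^s\frac1{1+R_i},\qquad R_i=R\big(H-\{u,u_1,\dots,u_{i-1}\},\,u_i\big).$$
At the root we output $R/(1+R)$. Take $J=[\lambda_-(1+\lambda_+)^{-\Delta},\lambda_+]$.

Every node other than the root has $s\le\Delta-1$. For such $s$, all $\lambda\le\lambda_+$ and all $R_i\ge0$, Li, Lu and Yin [LLY13] prove that
$$\sqrt{\frac R{1+R}}\;\sum_{i=1}^s\sqrt{\frac{R_i}{1+R_i}}\le1-\delta'$$
for a constant $\delta'>0$. This says that the recursion contracts in the coordinate $\operatorname{arcsinh}\sqrt R$, which is bi-Lipschitz on $J$. So Lemma B.1 applies for large $L$.

For the range of $m$, note first that $\mathbb E_{\mu_\lambda}|x|\le\lambda n$. In the other direction, with $N[v]$ the closed neighborhood of $v$,
$$\mu_\lambda(x_v=1)=\lambda\,\mu_\lambda(x=0\text{ on }N[v])\ge\lambda\Big(1-\sum_{u\in N[v]}\mu_\lambda(x_u=1)\Big).$$
Summing over $v$ gives $\mathbb E_{\mu_\lambda}|x|\ge\lambda n/(1+(\Delta+1)\lambda)$, the bound used in [DP23]. Theorem 3.2 now gives part 1.

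**Matchings.** A pinning deletes the edges pinned to $0$ and the endpoints of edges pinned to $1$. In the remaining graph $H$, the probability that $u$ is unmatched satisfies
$$P(H,u)=\Big(1+\lambda\sum_{u'\sim u}P(H-u,u')\Big)^{-1}.$$
The marginal of an edge $uv$ is $\lambda P(H,u)P(H-u,v)$. Take $J=[1/(1+\lambda_+\Delta),1]$. As in [BGK+07], the gradient of the recursion in logarithmic coordinates has $\ell_1$-norm $1-P(H,u)\le\lambda_+\Delta/(1+\lambda_+\Delta)$. So Lemma B.1 applies for every fixed $\lambda_+$.

We have $n\le2\Delta m^*$, so $\mathbb E_{\mu_{\lambda_-}}|x|\le\lambda_-n\le\delta m^*$ for small $\lambda_-$. The logarithm of the partition function is at least $m^*\log\lambda$. It also equals $\mathbb E_{\mu_\lambda}|x|\log\lambda$ plus the entropy of $\mu_\lambda$, which is at most $n\log2$. Hence $\mathbb E_{\mu_{\lambda_+}}|x|\ge m^*-n/\log_2\lambda_+\ge(1-\delta)m^*$ for large $\lambda_+$. Theorem 3.2 gives part 2.

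**Optimality.** Suppose part 1 extended to some density $\alpha>\alpha_c(\Delta)$. We may assume $\alpha<1/(\Delta+1)$. Querying all vertices would give polynomial-time samplers for all sizes between $\delta n$ and $\alpha n$.

Let $i_m$ be the number of independent sets of size $m$. Then $(m+1)i_{m+1}/i_m$ is the expected number of vertices that can be added to a uniform such set. This number always lies between $n-(\Delta+1)m=\Omega(n)$ and $n$, so the samplers estimate the ratios efficiently. Starting from the approximation scheme of [DP23] for $i_{\lceil\delta n\rceil}$, we could approximate $i_{\lfloor\alpha n\rfloor}$ to any fixed inverse-polynomial relative error in polynomial time. By the hardness theorem of [DP23], this implies $\mathsf{NP}=\mathsf{RP}$. ∎
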